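# Cycle Rank and Lower Bounds for the Generic Shortest-Distance Algorithm over Non-Commutative Semirings

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Over a commutative $k$-closed semiring, $O(kn)$ passes of Mohri's generic algorithm compute the shortest distances in a graph with $n$ vertices. We show that without commutativity the algorithm admits no bound polynomial in $n$ and $k$, whatever its queue discipline. For every fixed strongly connected graph of cycle rank $\rho\ge1$, the worst-case number of queue extractions under the best discipline grows as $k^{\rho}$, up to factors polylogarithmic in $k$. For a two-way line with $n$ vertices, $2\le n\le k$ and $k$ large, it is $n^{\Theta(\log k)}$. The semirings in our lower bounds are finite and idempotent, and depend on the graph and on $k$. We also prove that, for $n,k\ge2$, the first-in first-out discipline needs at most $k^{O(\log n\,\log nk)}$ passes over any $k$-closed semiring.

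*Keywords:* semirings, shortest-distance algorithms, lower bounds, cycle rank, stability index

## Introduction

In a graph weighted over a semiring, the shortest distance between two vertices is the sum of the weights of all paths joining them. Mohri [7] gave a single-source algorithm for this problem that can be run with any queue discipline. His framework is that of *$k$-closed* semirings, in which the series $\bar1\oplus a\oplus a^2\oplus\cdots$ stops changing after the term $a^k$. His proofs assume commutativity, and he states that the results extend to non-commutative semirings [7, Section 3.2]. The running time is expressed through the number of times each vertex enters the queue. We ask how small a good discipline can make this number.

The commutative case is now well understood, under the name of *$k$-stable* semirings. Abo Khamis et al. [1] bounded the number of rounds of iteration by $O((k+1)^n)$ and showed that $(k+1)n-1$ rounds can be needed. Im et al. [4] reduced the upper bound to $O(kn^3)$; their claim of a matching lower bound was withdrawn. Frisk et al. [3] recently proved the bound $(2k+1)n$, and showed that the resulting number of operations is asymptotically optimal among relaxation algorithms.

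Without commutativity, a theorem of Zhao [12] implies that the iteration still converges. The related notion of $k$-boundedness was studied in data-flow analysis by Tarjan [10] and Sharir [9]. We know of no earlier lower bound for $k$-closed semirings that is superlinear in $k$ on a fixed graph, or superpolynomial in $n$ and $k$.¹

Let $\sigma(G,k)$ be the least $\ell$ such that, over every $k$-closed semiring, the paths of length at most $\ell$ account for all shortest distances of $G$. We show that its growth in $k$ is governed by the *cycle rank*, the measure of loop nesting that Eggan [2] introduced for the star-height problem. If $G$ is strongly connected with $n$ vertices and cycle rank $\rho\ge1$, and $k\ge2$, then

$$\left(\frac{k}{2\,(10\,n\log k)^{\rho-1}}\right)^{\rho}-1\;\le\;\sigma(G,k)\;<\;n\,(k+2)^{\rho}.$$

Thus the worst case over graphs with $n$ vertices is $k^{(1+o(1))n}$ when $n=o(\log k/\log\log k)$. In this range the exponential bound, which is far from the truth for commutative semirings, has the right exponent. For the two-way line with $2\le n\le k$ and $k$ large, we obtain $n^{\Theta(\log k)}$.

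The lower bounds also count the queue extractions of the generic algorithm, even under a discipline chosen with full knowledge of the input. They concern growing $k$, and give nothing new when $k$ is a constant. A quasi-polynomial upper bound, valid for all graphs, limits how far they can be raised.

The difficulty is that $k$-closedness constrains every element of the semiring, including sums of cycles. Take an edge $b$ from vertex 1 to vertex 2, a loop $a$ at 2, and an edge $c$ back to 1. The path $(ba^kc)^k$ suggests that length $k^2$ is needed. But $k$-closedness applied to $a\oplus cb$ shows that length $2k+2$ is enough. A lower bound needs a family of long paths such that, however a member is cut into cycles, some member can be reassembled from at most $k$ of them. Our paths contain, at every scale, smaller paths of the same kind that have no vertex in common. One of these survives the cut and supplies most of the new path.

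Section 1 fixes the framework. Section 2 reduces both kinds of bounds to combinatorial properties of paths. Section 3 gives the main construction, and Section 4 derives the lower bounds from it. Section 5 proves the upper bounds and compares the two.

¹ We have not examined [9, 10] in full. Nor have we seen the technical memorandum that [7] cites for the non-commutative extension.

## 1. Algebraic Framework

### 1.1. Semirings

Semirings $(\mathbb K,\oplus,\otimes,\bar0,\bar1)$ are not assumed to be commutative, and we usually omit the sign $\otimes$. Throughout, $k\ge1$ is an integer and logarithms are to base 2.

**Definition 1** ([7, Definition 6]) *A semiring is* $k$-closed *if $\bigoplus_{i=0}^{k+1}a^i=\bigoplus_{i=0}^{k}a^i$ for each of its elements $a$.*

We write $a\preceq b$ if $a\oplus x=b$ for some $x$. This relation is compatible with both operations. We say that $a$ *absorbs* $x$ if $a\oplus x=a$. The following facts are standard; compare [1, 3].

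**Lemma 1** *In a $k$-closed semiring:*

1. *if $a$ absorbs $z$, $x\preceq z$ and $a\preceq b$, then $b$ absorbs $x$;*
2. *$\preceq$ is a partial order;*
3. *$\bigoplus_{i=0}^k a^i$ absorbs $a^m$ for every $m>k$.*

*Proof.* Definition 1 applied to $\bar1$ gives $(k+2)x=(k+1)x$ for all $x$. If $a=a\oplus x\oplus y$, then $a=a\oplus(k+1)x\oplus(k+1)y$, and so $a\oplus x=a$. This gives the first statement and the antisymmetry of $\preceq$. Repeatedly multiplying the identity of Definition 1 by $a$ and adding $\bar1$ gives $\bigoplus_{i\le m}a^i=\bigoplus_{i\le k}a^i$. The third statement now follows from the first. □

### 1.2. Graphs

Let $G=(Q,E)$ be a finite directed graph, with loops and parallel edges allowed. Paths may repeat vertices and edges, and there is an empty path at each vertex. A *cycle* is a path whose two ends coincide. A path $\pi$ of length $|\pi|$ has *positions* $0,\dots,|\pi|$, each located at a vertex, and $V(\pi)$ is the set of these vertices. A *factor* is the part of a path between two positions.

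Given weights $w:E\to\mathbb K$, let $w[\pi]$ be the product of the weights along $\pi$, and let $M$ be the weighted adjacency matrix. The entry $D_\ell(s,q)$ of $D_\ell=I\oplus M\oplus\cdots\oplus M^\ell$ is the total weight of the paths from $s$ to $q$ of length at most $\ell$. Since $D_{\ell+1}=I\oplus D_\ell M$, the sequence is constant as soon as two consecutive terms agree.

**Definition 2** *The* index *of $(G,w)$ is the least $\ell$ with $D_\ell=D_{\ell+1}$. The matrix $\delta=D_\ell$ then gives the* shortest distances. *We write $\sigma(G,k)$ for the supremum of the index over all $k$-closed semirings and all weights, and $\sigma(n,k)$ for the supremum of $\sigma(G,k)$ over graphs with $n$ vertices.*²

**Definition 3** ([2]) *The* cycle rank *$\rho(G)$ is $0$ if $G$ is acyclic or empty. It is $1+\min_{x\in Q}\rho(G-x)$ if $G$ is strongly connected and has an edge. Otherwise, it is the largest cycle rank of a strongly connected component of $G$.*

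For commutative semirings, [7, Definition 8] requires the identity of Definition 1 only for the weights of the cycles of $G$. Without commutativity, that weaker condition does not ensure convergence. Consider sets of square-free words over three letters, under union and under concatenation followed by deletion of the words that contain a square. Weight three loops at one vertex by the three letters. The weight of every non-empty cycle has square $\bar0$, yet $D_\ell$ never stabilizes, because square-free words can be arbitrarily long [11]. We therefore work with Definition 1.

² We do not reset $\delta(s,s)$ to $\bar1$, as is done in [7]. Our lower bounds hold for every choice of source and target, so they are unaffected.

### 1.3. The Generic Algorithm

The algorithm of [7] keeps an estimate $d[q]$ and a residual $r[q]$ for each vertex. Both start at $\bar1$ for the source $s$ and at $\bar0$ elsewhere, and the queue initially holds $s$.

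An *extraction* removes a vertex $q$ from the queue, stores $r'=r[q]$, and sets $r[q]$ to $\bar0$. It then examines each edge $e$ from $q$ to a vertex $q'$. If $d[q']$ does not absorb $r'w[e]$, this value is added to $d[q']$ and to $r[q']$, and $q'$ enters the queue unless it is already there. The algorithm halts when the queue is empty.

Under the first-in first-out discipline, a *pass* extracts the vertices that are in the queue when the pass begins. A pass thus has at most $n$ extractions.

**Proposition 1** *Let $(G,w)$ be weighted over a $k$-closed semiring and have finite index $N$.*

1. *Under any discipline, after $\ell$ extractions, $d[q]$ is a sum of weights of paths from $s$ to $q$ of length at most $\ell$. If the algorithm halts, then $d=\delta(s,\cdot)$.*
2. *Under the first-in first-out discipline, it halts after at most $N+1$ passes.*

*Proof.* The statement on lengths holds for $d$ and $r$ together by induction, since an extraction extends paths by one edge.

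Let $p[q]$ be the sum of the values $r'$ extracted at $q$ so far, and let $\mathbf 1_s$ be the initial row vector $d$. Between extractions,

$$d=p\oplus r,\qquad d=\mathbf 1_s\oplus pM,$$

and $r[q]=\bar0$ for every $q$ outside the queue. The second equation holds because a skipped addition would not have changed $d$.

After an extraction, $p$ is at most the previous value of $d$. Since $\delta(s,\cdot)=\mathbf 1_s\oplus\delta(s,\cdot)M$, induction gives $d\preceq\delta(s,\cdot)$ throughout. If the algorithm halts, then $d=\mathbf 1_s\oplus dM$. Hence $d\succeq D_\ell(s,\cdot)$ for all $\ell$, and $d=\delta(s,\cdot)$.

At the end of a pass, $p$ is at least the value that $d$ had at its beginning. So $d\succeq D_\ell(s,\cdot)$ after $\ell$ passes. After $N$ passes $d$ can no longer change, and the next pass empties the queue. □

## 2. Rebuilding Paths

### 2.1. Marked Paths

**Definition 4** *A* marked path *is a path $\pi$ with a set of positions, its* marks, *all located at one vertex. If there is at least one mark, the marks cut $\pi$ as*

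$$\pi=u\,c_1\cdots c_m\,v,\qquad m\ge0.$$

*The non-empty cycles $c_i$ are its* pieces, *and the part from the first mark to the last is its* window. *A* rebuild *of* cost *$l+1$ is a path $u\,c_{i_1}\cdots c_{i_l}\,v$, where $l\ge0$ and the indices are arbitrary, repetitions being allowed. A path without marks is its own only rebuild, of cost $0$.*

A rebuild has the same ends as $\pi$ and visits only vertices of $V(\pi)$. Deleting all pieces always gives a rebuild of cost at most 1.

**Lemma 2** *Let $\pi$ be a marked path.*

1. *Let $\pi=\pi_1\cdots\pi_p$, and assign each mark to one factor $\pi_i$ containing it. A concatenation of rebuilds of $\pi_1,\dots,\pi_p$ is a rebuild of $\pi$, whose cost is the sum of their costs.*
2. *Let $z$ be a non-empty factor lying in the window, equipped with the marks strictly inside it. A rebuild of $z$ of cost $C$ is a factor of a product of $C+1$ pieces of $\pi$.*

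*Proof.* For the first statement it suffices to take $p=2$ with both factors marked. The part between the last mark of $\pi_1$ and the first mark of $\pi_2$ is a piece of $\pi$. Rebuilds with $l_1$ and $l_2$ pieces therefore concatenate to one with $l_1+l_2+1$ pieces.

For the second, if $z$ has no marks, then it lies in one piece. Otherwise its rebuild consists of a suffix of a piece, then $C-1$ pieces, then a prefix of a piece. □

**Definition 5** *A set $Y$ of paths is* $k$-robust *if every path of $Y$, under every marking, has a rebuild in $Y$ of cost at most $k+1$. It is* weakly $k$-robust *if this holds for all markings in which each piece visits the marked vertex only at its two ends.*

### 2.2. From Robust Sets to Semirings

**Definition 6** *A strongly connected graph $G$ is* $(k,N)$-hard *if, for all vertices $s$ and $q$, it has a weighting over a finite idempotent $k$-closed semiring such that no sum of weights of paths from $s$ to $q$ of length less than $N$ equals $\delta(s,q)$.*

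If $G$ is $(k,N)$-hard, then $\sigma(G,k)\ge N$. By Proposition 1, on such a weighting the generic algorithm makes at least $N$ extractions under every discipline.

The next proof uses the syntactic semiring of a language, due to Polák [8].

**Proposition 2** *Let $G$ be strongly connected and $N\ge1$. Let $Y\subseteq E^*$ be a regular, $k$-robust set of paths, all of length at least $N$, that contains a path from any vertex to any vertex. Then $G$ is $(k,N)$-hard.*

*Proof.* Fix $s$ and $q$. Let $X\subseteq E^*$ be the regular language of the paths from $s$ to $q$ that are not in $Y$. For $L,L'\subseteq E^*$, put $L\sim L'$ if

$$uLv\subseteq X\iff uL'v\subseteq X\qquad\text{for all }u,v\in E^*.$$

This is a congruence for union and concatenation, so the quotient $\mathbb K$ is an idempotent semiring. It is finite, since the class of $L$ depends only on the image of $L$ in the syntactic monoid of $X$.

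Write $L^{\le k}=L^0\cup\cdots\cup L^k$. To prove that $\mathbb K$ is $k$-closed, we assume $uL^{\le k}v\subseteq X$ and show $uL^{k+1}v\subseteq X$. Since $uv\in X$, the word $u$ is a path from $s$ to some vertex $x$, and $v$ is a path from $x$ to $q$. Since $uLv\subseteq X$, every word of $L$ is a cycle at $x$.

Hence, for $c_1,\dots,c_{k+1}\in L$, the word $\pi=uc_1\cdots c_{k+1}v$ is a path from $s$ to $q$. If some $c_i$ is empty, then $\pi\in X$. Otherwise, mark $\pi$ so that its pieces are the $c_i$. If $\pi$ were in $Y$, robustness would give a path of $Y$ in $uL^{\le k}v\subseteq X$, which is impossible. So $\pi\in X$.

Weight each edge $e$ by the class of $\{e\}$. The index is finite, because $D_\ell$ increases in a finite ordered set. A sum of weights of paths from $s$ to $q$ shorter than $N$ is the class of a subset of $X$. For large $\ell$, $D_\ell(s,q)$ is the class of a set that meets $Y$. Taking $u$ and $v$ empty distinguishes the two classes. □

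### 2.3. From Semirings to Robust Sets

The converse direction rests on absorbing a path by its rebuilds. This operation is also used in [3] in the commutative case.

**Proposition 3** *If every non-empty weakly $k$-robust set of paths of $G$ contains a path of length at most $N$, then $\sigma(G,k)\le N$.*

*Proof.* Fix weights in a $k$-closed semiring. Let $Y$ consist of the paths longer than $N$ whose weight is not absorbed by the entry of $D_N$ given by their ends. We show that $Y$ is weakly $k$-robust. It must then be empty, so that $D_{N+1}=D_N$.

Let $\pi=uc_1\cdots c_mv\in Y$ have a marking of the kind required, and let $D$ be its entry of $D_N$. If $m\le k$, then $\pi$ is itself a suitable rebuild. Otherwise let $a$ be the sum of the weights of the distinct pieces. Each piece returns to the marked vertex only at its end, so distinct sequences of these cycles give distinct paths. Therefore

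$$b=w[u]\Big(\bigoplus_{i=0}^{k}a^i\Big)w[v]$$

is the sum of the weights of the rebuilds of cost at most $k+1$, each counted once. Since $w[\pi]\preceq w[u]a^mw[v]$, Lemma 1 shows that $b$ absorbs $w[\pi]$.

Write $b=b_0\oplus b_1$, where $b_0$ collects the rebuilds of length at most $N$. Then $b_0\preceq D$. If none of the rebuilds is in $Y$, then $D$ absorbs $b_1$, and $b\preceq D\oplus b_1=D$. Thus $D$ absorbs $w[\pi]$, a contradiction. □

## 3. A Robust Family of Long Paths

### 3.1. Construction

Fix a graph $G$ and integers $h,\Delta\ge1$. The product of two sets of paths is the set of those concatenations that are paths.

**Definition 7** *Let $P_0$ be the set of all paths, and for $l\ge1$ let*

$$P_l=P_{l-1}\,R_l\,P_{l-1}.$$

*For $l\le h$, $R_l$ is the set of non-empty paths. For $l>h$, it is the set of paths $g_0z_1g_1\cdots z_mg_m$ with $1\le m\le\Delta$ such that*

$$z_1,\dots,z_m\in P_{l-h}\qquad\text{and}\qquad V(z_1)\cap\cdots\cap V(z_m)=\emptyset .$$

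*The $g_i$ are arbitrary paths. We call $z_1,\dots,z_m$ the* seeds.

A set of paths is an *ideal* if it contains every path having a factor in it. For $a\ge1$, let $\lambda(a)$ be one plus the exponent of 2 in $a$. This is the ruler sequence $1,2,1,3,1,2,1,\dots$.

**Lemma 3** *The sets $P_l$ and $R_l$ are regular ideals, and for $l\ge1$:*

1. *$P_l\subseteq P_{l-1}$ and $P_l=R_{\lambda(1)}R_{\lambda(2)}\cdots R_{\lambda(2^l-1)}$;*
2. *every path of $P_l$ has length at least $2^l-1$, and for $l\le h$ every path of such length is in $P_l$;*
3. *if $l=\max\{\lambda(a),\dots,\lambda(b)\}$, then $P_l\subseteq R_{\lambda(a)}\cdots R_{\lambda(b)}$.*

*Proof.* Each $R_l$ is an ideal, and so is a product of ideals. Regularity follows by induction, since there are finitely many choices for the vertex sets of the seeds. Expanding the definition gives the first two statements.

For the third, the interval $[a,b]$ contains no multiple of $2^l$. Hence $\lambda(a),\dots,\lambda(b)$ occurs as a block of $\lambda(1),\dots,\lambda(2^l-1)$. Every path of $P_l$ thus has a factor in the ideal $R_{\lambda(a)}\cdots R_{\lambda(b)}$. □

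### 3.2. Cost of Rebuilding

Fix a real number $\theta\ge2$, and put

$$S=\sum_{y=0}^{h-1}(2/\theta)^y,\qquad B=10\,\Delta S.$$

Going up $h$ levels multiplies the guaranteed length by about $2^h$. We show that it multiplies the cost of rebuilding only by $B$. The induction needs a stronger statement, namely that accepting a rebuild $t$ levels lower divides the cost by $\theta^t$.

**Lemma 4** *Let $j\ge1$, $1\le i\le jh$ and $0\le t\le\min(h,i)$. Every marked path of $P_i$ has a rebuild in $P_{i-t}$ of cost at most $B^{j-1}\theta^{h-t}$.*

*Proof.* Paths without marks need no argument. We use induction on $j$.

Let $j=1$, so that $i\le h$. Keep the first $2^{i-t}-1$ pieces, or all the pieces if there are fewer. The result is the original path or has length at least $2^{i-t}-1$, so it lies in $P_{i-t}$. Its cost is at most $2^{i-t}\le\theta^{h-t}$.

Assume the lemma for $j$, and put $A=B^{j-1}$. We first prove two claims, for every $l$ with $1\le l\le(j+1)h$.

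*Claim 1. Every marked path of $R_l$ has a rebuild in $R_l$ of cost at most $3\Delta A\theta^h$.*

If $l\le h$, keep one piece if there is any, and otherwise keep the path. The cost is at most 2.

If $l>h$, write the path as $g_0z_1g_1\cdots z_mg_m$ and distribute its marks among these factors. By induction, each seed has a rebuild in $P_{l-h}$ of cost at most $A\theta^h$. The rebuilt seeds still have no common vertex. Rebuild each $g_a$ at cost at most 1. Lemma 2 gives a rebuild in $R_l$ of cost at most $\Delta A\theta^h+\Delta+1$. This proves Claim 1.

*Claim 2. Suppose that the window of a marked path contains a factor belonging to $R_l$, and let $0\le t\le\min(h,l)$. Then some product of at most $3\Delta SA\theta^{h-t}$ pieces belongs to $P_{l-t}$.*

The window is non-empty, so there is a piece. If $l\le h$, repeat it $2^{l-t}$ times.

Let $l>h$, and let $z_1,\dots,z_m$ be the seeds of the factor. One of them avoids the marked vertex and therefore lies inside a single piece $c$. Hence $c\in P_{l-h}$.

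For each $y$ with $t\le y<h$, we form an element of $R_{l-y}$ as a product of at most $2\Delta A\theta^{h-y}$ pieces. If $l-y\le h$, take $c$. Otherwise $y<l-h$. By induction each seed, with the marks strictly inside it, has a rebuild in $P_{l-h-y}$ of cost at most $A\theta^{h-y}$. By Lemma 2, this rebuild is a factor of a product of at most $A\theta^{h-y}+1\le2A\theta^{h-y}$ pieces. The rebuilt seeds have no common vertex, so the concatenation of these $m$ products is in $R_{l-y}$.

Expand the definition of $P_{l-t}$ down to level $l-h$. The expansion has $2^{h-t}$ factors $P_{l-h}$, and $2^{y-t}$ factors $R_{l-y}$ for each $y$ with $t\le y<h$. Substitute $c$ for the former and the products just formed for the latter. All are cycles at the marked vertex, so they can be concatenated. The number of pieces used is at most

$$2^{h-t}+\sum_{y=t}^{h-1}2^{y-t}\cdot2\Delta A\,\theta^{h-y}\;\le\;(1+2\Delta AS)\,\theta^{h-t}.$$

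This proves Claim 2.

Now let $\pi=uc_1\cdots c_mv$ be a marked path of $P_i$, with $i\le(j+1)h$. We must find a rebuild in $P_{i-t}$ of cost at most $BA\theta^{h-t}$.

*The case $t\ge1$.* Write $\pi=\pi_1\tau\pi_2$ with $\pi_1,\pi_2\in P_{i-1}$ and $\tau\in R_i$. If $\tau$ lies in the window, insert the product given by Claim 2 between $u$ and $v$. The cost is at most $3\Delta SA\theta^{h-t}+1$.

Otherwise the first mark comes after the start of $\tau$, or the last mark comes before its end. Then $\pi_1$ is a prefix of $u$, or $\pi_2$ is a suffix of $v$. The rebuild $uv$, of cost 1, lies in $P_{i-1}\subseteq P_{i-t}$.

*The case $t=0$.* Write $\pi=\tau_1\cdots\tau_{2^i-1}$ with $\tau_a\in R_{\lambda(a)}$. If no $\tau_a$ lies in the window, all marks can be assigned to at most two consecutive factors. Claim 1 and Lemma 2 then give a rebuild in $P_i$ of cost at most $6\Delta A\theta^h$.

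Otherwise, the factors lying in the window form a block $\gamma=\tau_a\cdots\tau_b$. Write $\pi=\alpha\gamma\beta$. Give $\alpha$ and $\beta$ all the marks that they contain, including those at their ends. Each receives at least one.

If $a>1$, all marks of $\alpha$ lie in $\tau_{a-1}$, because that factor is not in the window. By Claim 1, $\alpha$ has a rebuild

$$\alpha'\in R_{\lambda(1)}\cdots R_{\lambda(a-1)}$$

of cost $C_1\le3\Delta A\theta^h$. If $a=1$, let $\alpha'$ be empty and $C_1=1$. The part of $\alpha$ after its last mark is a prefix of a piece of $\pi$. Hence $\alpha'$ is a prefix of $uW_1$, where $W_1$ is a product of $C_1$ pieces of $\pi$.

Symmetrically, there is a product $W_2$ of at most $3\Delta A\theta^h$ pieces such that $W_2v$ has a suffix

$$\beta'\in R_{\lambda(b+1)}\cdots R_{\lambda(2^i-1)},$$

where $\beta'$ is empty if $b=2^i-1$.

Let $l=\max\{\lambda(a),\dots,\lambda(b)\}$. The window contains a factor belonging to $R_l$, so Claim 2 gives a product $W\in P_l$ of at most $3\Delta SA\theta^h$ pieces.

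The rebuild $uW_1WW_2v$ begins with $\alpha'$ and ends with $\beta'$. The part between them contains $W$, so it belongs to $R_{\lambda(a)}\cdots R_{\lambda(b)}$ by Lemma 3. The rebuild is therefore in $P_i$, and its cost is at most

$$6\Delta A\theta^h+3\Delta SA\theta^h+1\;\le\;BA\theta^h.$$

This completes the induction. □

## 4. Lower Bounds

### 4.1. A General Criterion

It remains to find graphs in which $P_l$ is non-empty for large $l$.

**Definition 8** *A strongly connected graph is* $(\Delta,1)$-nested *if it has an edge. It is* $(\Delta,j+1)$-nested *if it has a non-empty family of at most $\Delta$ strongly connected $(\Delta,j)$-nested subgraphs with no vertex common to all of them.*

**Proposition 4** *Let $G$ be strongly connected and have a $(\Delta,j)$-nested subgraph. Let $h$, $\theta$ and $S$ be as in Section 3. If*

$$k\ge(10\,\Delta S)^{j-1}\theta^h,$$

*then $G$ is $(k,2^{jh}-1)$-hard.*

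*Proof.* We show by induction that a $(\Delta,j)$-nested subgraph $H$ contains a path of $P_{jh}$. For $j=1$, any sufficiently long path will do.

If $H$ is $(\Delta,j+1)$-nested, take a path of $P_{jh}$ in each of the subgraphs of Definition 8, and join these paths within $H$. The result lies in $R_l$ for every $l\le(j+1)h$, since $P_{jh}\subseteq P_{l-h}$ when $l>h$. Joining $2^{(j+1)h}-1$ copies of it within $H$ gives a path of $P_{(j+1)h}$.

Thus $P_{jh}$ is a non-empty ideal. As $G$ is strongly connected, it contains a path from any vertex to any vertex. By Lemma 3, it is regular and its paths have length at least $2^{jh}-1$. By Lemma 4 with $t=0$, it is $k$-robust. Proposition 2 applies. □

### 4.2. Graphs of Given Cycle Rank

**Theorem 1** *Let $G$ be strongly connected, with $n$ vertices and cycle rank $\rho\ge1$, and let $k\ge2$. Then $G$ is $(k,N)$-hard for*

$$N=\left(\frac{k}{2\,(10\,n\log k)^{\rho-1}}\right)^{\rho}-1.$$

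*In particular, $\sigma(G,k)\ge N$. For each source there is a weighting over a finite idempotent $k$-closed semiring on which the generic algorithm makes at least $N$ extractions under every queue discipline.*

*Proof.* We claim that every strongly connected subgraph $H$ of cycle rank at least $j\ge1$ is $(n,j)$-nested. This is clear for $j=1$. For $j\ge2$ and each vertex $x$ of $H$, the graph $H-x$ has a strongly connected component of cycle rank at least $j-1$. These components, one for each $x$, have no common vertex, and the claim follows by induction.

Let $h$ be the largest integer with $2^h\le k/(10n\log k)^{\rho-1}$. If $h\le0$, then $N<0$ and the statement is trivial. Otherwise take $\Delta=n$ and $\theta=2$, so that $S=h\le\log k$. Proposition 4 applies with $j=\rho$, and $2^{\rho h}-1\ge N$ by the choice of $h$. □

### 4.3. The Two-Way Line

Let $L_n$ have vertices $1,\dots,n$ and, for each $i<n$, one edge in each direction between $i$ and $i+1$. Here two seeds suffice, and the choice $\theta=4$ bounds $B$ by a constant.

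**Theorem 2** *Let $n\ge2$ and $k\ge2^{12}$, and put*

$$j=\min\Big(\lfloor\log n\rfloor,\Big\lfloor\frac{\log k}{12}\Big\rfloor\Big),\qquad h=\Big\lfloor\frac{\log k}{4}\Big\rfloor .$$

*Then $L_n$ is $(k,2^{jh}-1)$-hard.*

*Proof.* The graph $L_2$ is $(2,1)$-nested, and $L_{2m}$ contains two disjoint copies of $L_m$. Hence the subgraph $L_{2^j}$ of $L_n$ is $(2,j)$-nested. With $\Delta=2$ and $\theta=4$ we have $S\le2$, and

$$(10\Delta S)^{j-1}\theta^h\le64^{\,j}\,4^h\le\sqrt k\cdot\sqrt k=k.$$

Proposition 4 applies. □

## 5. Upper Bounds

Let $f(G)$ be the least number such that every non-empty weakly $k$-robust set of paths of $G$ contains a path with at most $f(G)$ positions. For the empty graph, $f=0$. By Proposition 3, $\sigma(G,k)\le f(G)-1$ for non-empty $G$.

**Lemma 5** *Let $Y$ be weakly $k$-robust and let $\alpha z\beta\in Y$. Without leaving $Y$, one can replace $z$ by a path $z'$ with the same ends in either of the following ways.*

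1. *Given a vertex $x$, the path $z'$ visits $x$ at most $k+1$ times, $V(z')\subseteq V(z)$, and every factor of $z'$ that avoids $x$ is a factor of $z$.*
2. *Given a subgraph $H$ containing $z$, the path $z'$ lies in $H$ and has at most $f(H)$ positions.*

*Proof.* For the first statement, mark all positions of $z$ located at $x$ and take a rebuild in $Y$ of cost at most $k+1$. For the second, the paths $z'$ of $H$ that have the ends of $z$ and satisfy $\alpha z'\beta\in Y$ form a non-empty weakly $k$-robust set. □

### 5.1. Cycle Rank

The following bound uses the same recursion as Eggan's conversion of an automaton into a regular expression [2].

**Proposition 5** *Every graph $G$ with $n\ge1$ vertices satisfies $\sigma(G,k)<n(k+2)^{\rho(G)}$.*

*Proof.* We show $f(G)\le n(k+2)^{\rho(G)}$ by induction on $n$. This is clear for acyclic graphs. If $G$ is not strongly connected, the positions of a path form at most one run in each strongly connected component. Shorten each run by Lemma 5 and add the bounds.

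Otherwise choose $x$ with $\rho(G-x)=\rho(G)-1$. By Lemma 5 we may pass to a path with at most $k+1$ positions at $x$. Its other positions form at most $k+2$ runs in $G-x$. Shortening them gives

$$f(G)\le k+1+(k+2)(n-1)(k+2)^{\rho(G)-1}\le n(k+2)^{\rho(G)}.\qquad\square$$

### 5.2. Arbitrary Graphs

For large $n$, the cycle rank can greatly overestimate the exponent. The count of factors in the next proof is the one familiar from string attractors [5].

**Theorem 3** *For all $n,k\ge1$,*

$$\sigma(n,k)\le(k+2)^{(1+\log n)\,(1+\log((k+1)n^3))}.$$

*Proof.* Let $F(m)$ be the maximum of $f(G)$ over graphs with at most $m$ vertices, so that $F(0)=0$. Let $Y$ be a non-empty weakly $k$-robust set of paths in a graph whose vertices are among $1,\dots,m$.

Choose $\pi_0\in Y$. For $x=1,\dots,m$, obtain $\pi_x\in Y$ from $\pi_{x-1}$ by applying the first part of Lemma 5 to the whole path and the vertex $x$.

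A factor of $\pi_m$ whose largest vertex is $x$ is also a factor of $\pi_x$. There it contains one of the at most $k+1$ positions located at $x$. The vertex sets of the factors that end at a given position form a chain, so there are at most $m$ of them. The same holds for the factors that start there. Hence the factors of $\pi_m$ have at most $(k+1)m^3$ different vertex sets.

Call a vertex set *large* if it has more than $m/2$ elements. In any non-empty family of large sets, some vertex belongs to more than half of the members. Choosing such vertices repeatedly, we find $x_1,\dots,x_g$, with

$$g\le1+\log((k+1)m^3),$$

such that every factor of $\pi_m$ with a large vertex set visits one of them.

Starting from $\pi_m$, we treat $x_1,\dots,x_g$ in turn, staying in $Y$. We maintain two properties after $i$ steps:

- at most $(k+2)^i-1$ positions are located at $x_1,\dots,x_i$;
- each maximal run of the other positions is a factor of $\pi_m$.

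There are then at most $(k+2)^i$ runs. The next step applies the first part of Lemma 5 to each run and the vertex $x_{i+1}$. It leaves at most $k+1$ visits to $x_{i+1}$ per run, and so preserves both properties.

After $g$ steps, each run visits at most $m/2$ vertices. Shortening the runs by the second part of Lemma 5 gives

$$F(m)+1\le(k+2)^{1+\log((k+1)m^3)}\,\big(F(\lfloor m/2\rfloor)+1\big).$$

Starting from $n$, at most $1+\log n$ halvings lead to $0$. □

### 5.3. Complexity

Theorem 1 and Proposition 5 together determine the exponent of $k$.

**Corollary 1** *For every fixed graph $G$ of cycle rank $\rho\ge1$,*

$$\lim_{k\to\infty}\frac{\log\sigma(G,k)}{\log k}=\rho .$$

*Moreover, if $k\to\infty$ and $1\le n=o(\log k/\log\log k)$, then $\sigma(n,k)=k^{(1+o(1))n}$.*

*Proof.* For the first statement, apply Theorem 1 to a strongly connected component of cycle rank $\rho$. Paths between its vertices do not leave it. For the second, the complete graph with all loops has cycle rank $n$, the largest possible, and $2(10n\log k)^{n-1}=k^{o(1)}$. □

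A restriction on $n$ of roughly this size is necessary. By Theorem 3, $\sigma(n,k)=k^{o(n)}$ when $k$ and $n/(\log k\,\log\log k)$ both tend to infinity.

**Corollary 2** *For $k\ge2^{12}$ and $2\le n\le k$, we have $\sigma(L_n,k)=n^{\Theta(\log k)}$. As $n\to\infty$,*

$$2^{\Omega(\log^2n)}\le\sigma(n,n)\le2^{O(\log^3n)}.$$

*No polynomial in $n$ and $k$ bounds the number of extractions of the generic algorithm over finite idempotent $k$-closed semirings, even if the best discipline is chosen for each input.*

*Proof.* In Theorem 2 we have $j\ge(\log n)/24$ and $h\ge(\log k)/8$, which gives the lower bounds. Repeatedly removing middle vertices shows that $\rho(L_n)\le\log n$. The upper bounds then follow from Proposition 5 and Theorem 3. □

By Proposition 1, the first-in first-out discipline makes at most $n(\sigma(G,k)+1)$ extractions. On a fixed strongly connected graph with an edge, its worst case is therefore optimal among all disciplines, up to factors polylogarithmic in $k$.

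Our examples are easy for elimination methods. In a finite idempotent $k$-closed semiring, the closure of an element costs $O(k)$ operations, so Gauss–Jordan elimination [6] finds all shortest distances with $O(n^3+nk)$ semiring operations. On $L_n$ with $k=n$, this is $O(n^3)$ operations, whereas the generic algorithm can require $n^{\Omega(\log n)}$ extractions.

## 6. Conclusion

The generic shortest-distance algorithm remains correct over non-commutative $k$-closed semirings, but its dependence on $k$ changes. On a fixed strongly connected graph it is at most linear with commutativity, and has the cycle rank as its exponent without it. No queue discipline removes this cost.

Our bounds do not meet for arbitrary graphs when $n$ and $k$ are of the same order: we place $\log\sigma(n,n)$ only between $\Omega(\log^2n)$ and $O(\log^3n)$. We have also made no attempt to keep the semirings of Proposition 2 small.
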